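\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}

\begin{document}
\title[The Martingale Schr\"odinger Bridge as a Sampling Threshold]{On the Martingale Schr\"odinger Bridge as a Sampling Threshold in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two distributions on $\R^d$ in convex order admit a martingale coupling, but independent samples from them usually do not. We ask which fraction of the samples can be coupled by a martingale. As $d\to\infty$, this fraction jumps from zero to one when the logarithm of the sample size crosses the entropy of the martingale Schr\"odinger bridge, up to $o(d)$. At the threshold, all martingale couplings of a positive fraction of the samples give a $1$-Lipschitz payoff the same price as the bridge, up to $o(\sqrt d)$. We assume that the convex order holds with a multiplicative margin, and treat two settings. In the first, the second marginal is log-concave with bounded condition number and the first is concentrated, for instance log-concave. In the second, both marginals are tensor powers and the second is log-concave or compactly supported. The main tool is a dimension-free bound for the entropy needed to correct the barycenters of a coupling.
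\end{abstract}

\maketitle

\section{Introduction}

In the classical Schr\"odinger problem, relative entropy is the answer to a question about random particles: it measures how unlikely they are to reach a prescribed distribution, and the minimizer describes how they do so \cite{Leonard}. The martingale version has a different origin. Given laws $\mu\preceq_c\nu$ on $\R^d$ in convex order, Nutz and Wiesel \cite{NW}, following Henry-Labord\`ere \cite{HL}, consider
\begin{align}\label{eq:MSB}
S(\mu,\nu):=\inf_{\pi\in\cM(\mu,\nu)}H(\pi|\mu\otimes\nu),
\end{align}
where $\cM(\mu,\nu)$ is the set of martingale couplings. The minimizer $\pi^*$ is the \emph{martingale Schr\"odinger bridge}. Here entropy is a modeling choice, made to select one calibrated model among many. For $d=1$ and under conditions that include bounded support of $\mu$, it is shown in \cite{NW} that
\begin{align}\label{eq:potentials}
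\frac{d\pi^*}{d(\mu\otimes\nu)}(x,y)=e^{f(x)+g(y)-h(x)\cdot(y-x)}.
\end{align}
Later work has obtained potentials on compact subsets of $\R^d$ \cite{CMS}, convergence of Sinkhorn's algorithm \cite{CCRW,KRW}, and a continuous-time description \cite{BBBL}.

In this paper we show that \eqref{eq:MSB} also answers a question about random particles, one that does not mention entropy. Draw $N$ points from $\mu$ and, independently, $N$ points from $\nu$, and let $\mu_N,\nu_N$ be the empirical measures. In general $\cM(\mu_N,\nu_N)$ is empty; financially, sampling has created a calendar arbitrage. Let
\[
m(\mu_N,\nu_N):=\max\big\{\alpha(\R^d):\ 0\le\alpha\le\mu_N,\ \ 0\le\beta\le\nu_N,\ \ \alpha\preceq_c\beta\big\}
\]
be the largest fraction of the samples that can be coupled by a martingale. How large must $N$ be for this fraction to be close to one?

Our main result (Theorem~\ref{thm:threshold}) is a sharp threshold at $N=e^{S(\mu,\nu)}$. For every $\epsilon>0$, as $d\to\infty$,
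\begin{align}\label{eq:introThreshold}
m(\mu_N,\nu_N)\longrightarrow
\begin{cases}1&\text{if }\log N\ge S(\mu,\nu)+\epsilon d,\\ 0&\text{if }\log N\le S(\mu,\nu)-\epsilon d\end{cases}
\qquad\text{in probability.}
\end{align}
We assume that the convex order persists when $\nu$ is contracted by a fixed factor $\lambda<1$. Under that condition, \eqref{eq:introThreshold} holds for instance if $\mu$ is log-concave and $\nu=e^{-V}dy$ with $\kappa^{-1}\Id\le\nabla^2V\le\Id$ for a fixed $\kappa$. No symmetry or independence of coordinates is needed. It also holds for tensor powers of a fixed pair whose second member is log-concave or compactly supported.

The optimizer of \eqref{eq:MSB} has a similar interpretation: it is the first martingale coupling to appear as $N$ grows. Under the same assumptions, if $\log N=S(\mu,\nu)+o(d)$, then all martingale couplings of a positive fraction of the samples assign to a given $1$-Lipschitz payoff the same price as $\pi^*$, up to $o(\sqrt d)$ (Theorem~\ref{thm:selection}). Thus the upper and lower price bounds of the unregularized empirical problem collapse onto the price given by the bridge.

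The loss of convex order under sampling is a well-known obstacle in martingale optimal transport. It has been addressed by projecting the samples \cite{ACJ} and by relaxing the martingale constraint \cite{GO}; see \cite{KKRW,Ruan} for related statistical results. These works keep the dimension fixed and measure the violation by a distance in $\R^d$. To our knowledge, no threshold such as \eqref{eq:introThreshold} was known, even for Gaussian marginals.

The closest results concern random polytopes. Dyer, F\"uredi and McDiarmid \cite{DFM} found the number of random vertices whose convex hull fills most of the cube, and \cite{BC,BGP} treat log-concave measures. There the exponent is the average of the Cram\'er transform of $\nu$, which corresponds to dropping the constraint on the second marginal in \eqref{eq:MSB}. Convex order requires more than membership in the convex hull, because the points of $\mu_N$ compete for the mass of $\nu_N$. This can raise the threshold by an exponential factor (Example~\ref{ex:gauss}).

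For tensor powers, \eqref{eq:introThreshold} follows from \eqref{eq:potentials}, the law of large numbers, and a martingale version of the soft covering lemma of information theory \cite{HV,Wyner}. In the absence of product structure, we do not know that the potentials concentrate. Instead we show that a martingale coupling of a small part of $(\mu,\nu)$ can be extended to the whole pair with almost the same entropy. Marton's transport argument \cite{Marton} gives such an extension, but it destroys the martingale property. Restoring that property is delicate, since martingale couplings are unstable for $d\ge2$ \cite{BJ}. Mattesini and Wiesel \cite{MW} give a repair procedure for boundedly supported $\mu$, with constants that may depend on the dimension. Our main tool (Theorem~\ref{thm:repair}) is a dimension-free one. If $\nu$ satisfies Talagrand's inequality and dominates a Gaussian, then the barycenters of a coupling can be corrected, up to a contraction by $1-\delta$, at an entropy cost proportional to their mean squared error.

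Section~\ref{se:main} gives the setting and the precise statements, and Section~\ref{se:proofs} contains the proofs. Section~\ref{se:closing} discusses examples and the limits of the results.

\section{Main Results}\label{se:main}

We write $\Pi(\mu,\nu)$ for the set of couplings, $W_2$ for the quadratic Wasserstein distance, $I(\cdot\,;\cdot)$ for mutual information and $\gamma$ for the standard Gaussian law on $\R^d$. The \emph{entropy} of $\pi\in\Pi(\mu,\nu)$ is $H(\pi|\mu\otimes\nu)=\int H(\pi_x|\nu)\,\mu(dx)$, where $\pi_x$ is the conditional law given $x$. Its barycenter map is
\[
b_\pi(x):=\int y\,\pi_x(dy),
\]
so that $\pi\in\cM(\mu,\nu)$ means $b_\pi(x)=x$ $\mu$-a.s. Let $\cM_\le(\mu,\nu)$ be the set of \emph{partial martingale couplings}: measures $\sigma\ge0$ on $\R^d\times\R^d$ whose marginals are bounded by $\mu$ and $\nu$ and whose conditional laws $\sigma_x$ have barycenter $x$. We denote the total mass by $|\sigma|$. By Strassen's theorem,
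\[
m(\mu,\nu)=\max\{|\sigma|:\sigma\in\cM_\le(\mu,\nu)\},
\]
and $m(\mu,\nu)=1$ if and only if $\mu\preceq_c\nu$.

We consider a sequence of centered laws $\mu,\nu$ on $\R^d$ and sample sizes $N$, indexed by dimensions $d\to\infty$. The index is suppressed. We set
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \nu_N=\frac1N\sum_{j=1}^N\delta_{Y_j},
\]
where $X_i\sim\mu$ and $Y_j\sim\nu$ are all independent. Let $D_\lambda\nu$ be the image of $\nu$ under $y\mapsto\lambda y$. Our first condition is a quantitative form of irreducibility. It allows for unbounded supports.

\begin{assumption}\label{as:margin}
There is $\lambda\in(0,1)$, independent of $d$, such that $\mu\preceq_c D_\lambda\nu$.
\end{assumption}

\begin{assumption}\label{as:class}
One of the following holds along the whole sequence.
\begin{enumerate}[(A)]
\item There is $\kappa\ge1$, independent of $d$, such that $\nu=e^{-V}dy$ with $V-|y|^2/(2\kappa)$ convex, and $\gamma\preceq_c\nu$. Moreover, $\mu$ is concentrated: for every $p\in(0,1)$,
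\begin{align}\label{eq:conc}
\sup\{W_2(\mu',\mu):\ \mu'\text{ is a probability measure},\ \mu'\le\mu/p\}=o(\sqrt d).
\end{align}
\item We have $d=nk$, $\mu=\mu_1^{\otimes n}$ and $\nu=\nu_1^{\otimes n}$ for fixed laws $\mu_1,\nu_1$ on $\R^k$. The law $\nu_1$ is not carried by a hyperplane, and it is log-concave or compactly supported.
\end{enumerate}
\end{assumption}

Both $S$ and $m$ are invariant under affine changes of coordinates, so for Theorem~\ref{thm:threshold} it suffices that (A) holds in some coordinate system.

\begin{remark}\label{rk:verify}
(i) If $\mu$ has Poincar\'e constant $C_P$, then $W_2^2(\mu',\mu)\le2C_P\Var_\mu(d\mu'/d\mu)\le2C_P/p$ by \cite{Liu}. Thus $C_P=o(d)$ implies \eqref{eq:conc}. In (A) we have $\Cov(\mu)\le\Cov(\nu)\le\kappa\Id$, so every log-concave $\mu$ has $C_P=O(\log d)$ by \cite{Klartag} and is admissible.

(ii) The condition $\gamma\preceq_c\nu$ holds if $V\in C^2$ and $\kappa^{-1}\Id\le\nabla^2V\le\Id$. This reverse form of Harg\'e's inequality \cite{Harge} has a short proof. Let $Y\sim\nu$, observe $tY+\mathsf B_t$ for an independent Brownian motion $\mathsf B$, and let $a_t$ and $A_t$ be the conditional mean and covariance of $Y$. Then $a_0=0$, $a_t\to Y$ in $L^2$, and $da_t=A_t\,d\mathsf W_t$ for a Brownian motion $\mathsf W$. The conditional law has a potential with Hessian at most $(1+t)\Id$, so $A_t\ge(1+t)^{-1}\Id$ by the Cram\'er--Rao inequality. Let $\varphi$ be convex and Lipschitz, and set $u(t,x)=\int\varphi(x+z/\sqrt{1+t})\,\gamma(dz)$. The drift of $u(t,a_t)$ is $\frac12\operatorname{tr}[(A_t^2-(1+t)^{-2}\Id)\nabla^2u]\ge0$, and hence $\int\varphi\,d\gamma\le\int\varphi\,d\nu$.
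\end{remark}

We shall see that these assumptions imply $S(\mu,\nu)=O(d)$. In particular, the bridge $\pi^*$ exists and is unique.

\begin{theorem}[Threshold]\label{thm:threshold}
Let Assumptions~\ref{as:margin} and~\ref{as:class} hold, and let $\epsilon>0$.
\begin{enumerate}[(i)]
\item If $\log N\ge S(\mu,\nu)+\epsilon d$ for all large $d$, then $m(\mu_N,\nu_N)\to1$ in probability.
\item If $\log N\le S(\mu,\nu)-\epsilon d$ for all large $d$, then $m(\mu_N,\nu_N)\to0$ in probability.
\end{enumerate}
\end{theorem}

The martingale constraint in (i) is exact. No sample point is moved, and only a vanishing fraction of the mass is discarded. By a diagonal argument, (i) also yields sample sizes with $\log N=S(\mu,\nu)+o(d)$ and $m(\mu_N,\nu_N)\to1$. The next result describes the martingale couplings at such sample sizes. We use the convention $\sup\emptyset=0$.

\begin{theorem}[Selection of the bridge]\label{thm:selection}
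Let Assumptions~\ref{as:margin} and~\ref{as:class} hold, and let $\log N\le S(\mu,\nu)+o(d)$. For every $p\in(0,1]$ and every deterministic sequence of $1$-Lipschitz functions $c:\R^d\times\R^d\to\R$,
\[
\frac1{\sqrt d}\ \sup_{\sigma\in\cM_\le(\mu_N,\nu_N),\ |\sigma|\ge p}\ \bigg|\frac1{|\sigma|}\int c\,d\sigma-\int c\,d\pi^*\bigg|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

For instance, this determines up to $o(1)$ the price of $\frac1d\sum_{l}\varphi(x_l,y_l)$ for a Lipschitz function $\varphi$ on $\R^2$.

\begin{remark}
The proofs of Theorem~\ref{thm:threshold}(ii) and Theorem~\ref{thm:selection} use only that $X_i\sim\mu$, that $Y_j\sim\nu$, and that the two samples are independent of each other. Hence stratified, antithetic or other dependent sampling of each marginal cannot lower the threshold.
\end{remark}

Our last main result is non-asymptotic and does not use Assumptions~\ref{as:margin} and~\ref{as:class}. A law $\nu$ with finite second moment satisfies Talagrand's inequality $T_2(\kappa)$ if $W_2^2(q,\nu)\le2\kappa H(q|\nu)$ for all probability measures $q$.

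\begin{theorem}[Dimension-free repair]\label{thm:repair}
Let $\nu$ satisfy $T_2(\kappa)$ with $\kappa\ge1$, and suppose that $\gamma\preceq_c\nu$ and $\mu\preceq_c\nu$. Let $\delta\in(0,1)$, let $\pi\in\Pi(\mu,\nu)$ have finite entropy, and set
\[
B:=e^{8\kappa/\delta^2}\int|b_\pi(x)-x|^2\,\mu(dx).
\]
There exist $\pi',\pi''\in\Pi(\mu,\nu)$ with $W_2^2(\pi',\pi)\le8\kappa B$ such that $\tilde\pi:=(1-\delta)\pi'+\delta\pi''$ satisfies
\[
b_{\tilde\pi}(x)=(1-\delta)x\quad\mu\text{-a.s.}\qquad\text{and}\qquad\int\big(H(\tilde\pi_x|\nu)-H(\pi_x|\nu)\big)^+\mu(dx)\le B.
\]
\end{theorem}

Some contraction is necessary: for $\mu=\nu=\gamma$, the only martingale coupling has infinite entropy.

\section{Proofs}\label{se:proofs}

\begin{remark}[Proof idea]
Averaging a partial martingale coupling of the samples over the randomness gives an element of $\cM_\le(\mu,\nu)$ with density at most $N$. Conversely, a martingale coupling with well-behaved kernels and density mostly far below $N$ can be transferred to the samples. The task is therefore to compare the average log-density, which is what $S(\mu,\nu)$ records, with its typical size.

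In case (A), Theorem~\ref{thm:repair} lets us extend any partial martingale coupling of positive mass to a full one. Applied to the average over the samples, this gives Theorem~\ref{thm:threshold}(ii). Applied to the part of $\pi^*$ where $H(\pi_x^*|\nu)\le S(\mu,\nu)+\epsilon d$, it gives a martingale coupling for which such a bound holds at almost all points. A weighted version of \eqref{eq:potentials} then replaces its kernels by log-concave ones, whose log-densities concentrate.
\end{remark}

We use the following standard facts.
\begin{enumerate}[(F1)]
\item If $q=e^{-U}dy$ is a probability measure and $U-|y|^2/(2\kappa)$ is convex with values in $(-\infty,\infty]$, then $q$ satisfies $T_2(\kappa)$ and $\Cov(q)\le\kappa\Id$ \cite{BL}.
\item Let $Y$ have a log-concave density $q$ on $\R^d$. Then $\Var(\log q(Y))\le d$ \cite{FMW}. Moreover, $\|\theta\cdot(Y-\E Y)\|_{L^2}\le A\|\theta\cdot(Y-\E Y)\|_{L^1}$ for all $\theta\in\R^d$, where $A$ is a universal constant \cite{Borell}.
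\item If $S(\mu,\nu)<\infty$, then $H(\pi|\pi^*)\le H(\pi|\mu\otimes\nu)-S(\mu,\nu)$ for all $\pi\in\cM(\mu,\nu)$ \cite{Csiszar}.
\item If $\chi:\R\to\R$ is convex and nondecreasing and $u\in L^1(\mu)$, then $\pi\mapsto\int\chi(H(\pi_x|\nu)-u(x))\,\mu(dx)$ is convex and weakly lower semicontinuous on $\Pi(\mu,\nu)$.
\end{enumerate}
To see (F4), note that restriction to a Borel set $E\times\R^d$ is weakly continuous on $\Pi(\mu,\nu)$, so that $\int_EH(\pi_x|\nu)\,\mu(dx)$ is convex and lower semicontinuous. Then write $\chi$ as a countable supremum of nondecreasing affine functions and take the supremum over finite partitions.

We begin with the repair theorem. By duality, it suffices to correct the barycenters against one test function $\theta(x)$ at a time. We split $\theta$ into a coarse part, for which the error can be removed exactly, and a fine part, whose error is compensated by $\pi''$. The scale of the splitting is found by a pigeonhole argument. This is akin to truncating a chaining sum as in \cite{DNOS}. The use of a Gaussian channel to generate the scales is related to the comparison of entropic transport with integrated estimation error in \cite{IMMSE}.

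\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $K:=\|b_\pi-\mathrm{id}\|_{L^2(\mu)}$ and note that $\nu$ is centered. If $K=0$, take $\pi'=\pi$ and $\pi''=\mu\otimes\nu$. We assume $K>0$.

\emph{Step 1: Separation.} The sets
\begin{align*}
\mathcal A'&:=\Big\{\pi'\in\Pi(\mu,\nu):\ \int\big(H(\pi'_x|\nu)-H(\pi_x|\nu)\big)^+\mu(dx)\le B,\ \ W_2^2(\pi',\pi)\le8\kappa B\Big\},\\
\mathcal A''&:=\big\{\pi''\in\Pi(\mu,\nu):\ H(\pi''|\mu\otimes\nu)\le B\big\}
\end{align*}
are nonempty, convex and weakly compact by (F4). By convexity of relative entropy, it suffices to show that $(1-\delta)\,\mathrm{id}$ belongs to
\[
\{(1-\delta)b_{\pi'}+\delta b_{\pi''}:\ \pi'\in\mathcal A',\ \pi''\in\mathcal A''\}\subseteq L^2(\mu;\R^d).
\]
For $\theta\in L^2(\mu;\R^d)$, the map $\pi'\mapsto\int\theta(x)\cdot y\,d\pi'$ is affine and weakly continuous on $\Pi(\mu,\nu)$. Hence the above set is convex, bounded and weakly compact. By the Hahn--Banach theorem and the density of simple functions, it suffices to find, for each $\theta$ with finitely many values, $\pi'\in\mathcal A'$ and $\pi''\in\mathcal A''$ such that
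\begin{align}\label{eq:goal}
(1-\delta)\int\theta(x)\cdot(y-x)\,d\pi'+\delta\int\theta(x)\cdot y\,d\pi''\ge0.
\end{align}
Fix such a $\theta$. Let $X\sim\mu$ and $\Theta:=\theta(X)$.

\emph{Step 2: Correcting the coarse part.} Let $\ell$ be a random variable with values in a Polish space such that $\iota:=I(X;\ell)\le B$. Set $\hat\Theta:=\E[\Theta|\ell]$. We construct $\pi'\in\mathcal A'$ with
\begin{align}\label{eq:coarse}
\Big|\int\theta(x)\cdot(y-x)\,d\pi'\Big|\le\|\Theta-\hat\Theta\|_{L^2}\big(K+\sqrt{8\kappa\iota}\big).
\end{align}
Choose $Y$ and $Y^0$, conditionally independent of $\ell$ given $X$, such that $\Law(X,Y)=\pi$ and $\Law(X,Y^0)\in\cM(\mu,\nu)$. Let $\nu_\ell$ and $\nu^0_\ell$ be their conditional laws given $\ell$. By data processing, $\E H(\nu_\ell|\nu)=I(Y;\ell)\le\iota$, and the same bound holds for $\nu^0_\ell$. Thus $T_2(\kappa)$ and the triangle inequality give $\E W_2^2(\nu_\ell,\nu_\ell^0)\le8\kappa\iota$.

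Generate $Y'$ from $(Y,\ell)$ and independent randomness, using a measurably chosen optimal coupling of $\nu_\ell$ and $\nu^0_\ell$. Then
\[
\Law(\ell,Y')=\Law(\ell,Y^0),\qquad\E|Y'-Y|^2\le8\kappa\iota .
\]
In particular, $\pi':=\Law(X,Y')$ is in $\Pi(\mu,\nu)$ and $W_2^2(\pi',\pi)\le8\kappa B$. Data processing and the chain rule yield
\[
H(\pi'_x|\nu)\le H\big(\Law(Y,\ell\,|X=x)\,\big|\Law(Y,\ell)\big)=H(\pi_x|\nu)+r(x),
\]
where $r\ge0$ and $\int r\,d\mu=I(X;\ell\,|Y)=\iota-I(Y;\ell)\le B$. Hence $\pi'\in\mathcal A'$.

As $\E[Y^0|X,\ell]=X$, we have $\E[\hat\Theta\cdot(Y'-X)]=\E[\hat\Theta\cdot(Y^0-X)]=0$. Using also $\E[Y|X,\ell]=b_\pi(X)$, we obtain
\[
\E[\Theta\cdot(Y'-X)]=\E[(\Theta-\hat\Theta)\cdot(Y'-Y)]+\E[(\Theta-\hat\Theta)\cdot(b_\pi(X)-X)],
\]
and \eqref{eq:coarse} follows from the Cauchy--Schwarz inequality.

If the Shannon entropy of $\Theta$ is at most $B$, then $\ell=\Theta$ and $\pi''=\mu\otimes\nu$ give \eqref{eq:goal}. We now assume that it exceeds $B$.

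\emph{Step 3: The compensating coupling.} Let $Z_t:=t\Theta+\mathsf B_t$, where $\mathsf B$ is a Brownian motion independent of $X$, and set
\[
\ell_t:=(Z_s)_{s\le t},\qquad\hat\Theta_t:=\E[\Theta|\ell_t],\qquad v(t):=\E|\Theta-\hat\Theta_t|^2,\qquad\iota(t):=I(X;\ell_t)=I(\Theta;\ell_t).
\]
We recall two facts from filtering theory. The innovation $\mathsf W_t:=Z_t-\int_0^t\hat\Theta_s\,ds$ is a standard Brownian motion, and $\iota(t)=\frac12\int_0^tv(s)\,ds$ by Duncan's formula \cite{Duncan}. Since $Z_t/t\to\Theta$, the function $\iota$ increases continuously from zero to the Shannon entropy of $\Theta$. Choose $t_0<T$ with $\iota(t_0)=K^2$ and $\iota(T)=B$, and define
\[
D:=\Big(\int_0^Tv(t)^2\,dt\Big)^{1/2},\qquad G:=\frac1D\int_0^Tv(t)\,d\mathsf W_t .
\]
Then $G\sim\gamma$. From $d\mathsf W_t=(\Theta-\hat\Theta_t)\,dt+d\mathsf B_t$ we get $\E[\Theta\cdot G]=D$. Generate $Y''$ from $G$ by a martingale kernel from $\gamma$ to $\nu$, and let $\pi'':=\Law(X,Y'')$. As $I(X;Y'')\le\iota(T)=B$, we have
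\begin{align}\label{eq:gain}
\pi''\in\mathcal A'',\qquad\int\theta(x)\cdot y\,d\pi''=D.
\end{align}

\emph{Step 4: Choice of scale.} We have
\[
\int_{t_0}^Tv(t)\iota(t)\,\frac{\iota'(t)}{\iota(t)}\,dt\le\frac{D^2}2,\qquad\int_{t_0}^T\frac{\iota'(t)}{\iota(t)}\,dt=\log\frac B{K^2}=\frac{8\kappa}{\delta^2}.
\]
Hence some $t\in[t_0,T]$ satisfies $v(t)\iota(t)\le\delta^2D^2/(16\kappa)$. Apply Step~2 with $\ell=\ell_t$. Since $K^2\le\iota(t)$ and $1+\sqrt{8\kappa}\le4\sqrt\kappa$, the right-hand side of \eqref{eq:coarse} is at most $4\sqrt{\kappa v(t)\iota(t)}\le\delta D$. Together with \eqref{eq:gain}, this proves \eqref{eq:goal}.
\end{proof}

Assumption~\ref{as:margin} provides a coupling whose barycenters overshoot. It will be used to undo the contraction in Theorem~\ref{thm:repair}.

\begin{lemma}\label{le:overshoot}
Let Assumption~\ref{as:margin} hold and set $s:=(1+\lambda)/(2\lambda)>1$. In case (A), there is $\pi^+\in\Pi(\mu,\nu)$ with $b_{\pi^+}(x)=sx$ and entropy at most $C_0d$, where $C_0$ depends only on $\kappa$ and $\lambda$. In case (B), there is $\pi^+\in\Pi(\mu_1,\nu_1)$ with $b_{\pi^+}(x)=sx$ and finite entropy.
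\end{lemma}

\begin{proof}
Let $\delta:=(1-\lambda)/2$, so that $(1-\delta)/\lambda=s$. In case (A), apply Theorem~\ref{thm:repair} to the pair $D_{1/\lambda}\mu\preceq_c\nu$ and its product coupling, whose mean squared barycenter error is at most $\int|y|^2d\nu\le\kappa d$. Then rescale the first coordinate.

In case (B) we use a fixed-dimensional construction similar to those in \cite{CMS,MW}. Let $X\sim\mu_1$ and $Y\sim\nu_1$ with $\E[Y|X]=X/\lambda$. Partition $\R^k$ into congruent cubes of diameter $r$, and resample $Y$ according to $\nu_1$ within its cube. The entropy of the resulting coupling $\pi'$ is at most the Shannon entropy of the cube containing $Y$, which is finite as $\E|Y|<\infty$. The function $u(x):=-\frac{1-\delta}{\delta}(b_{\pi'}(x)-x/\lambda)$ is $\mu_1$-centered and bounded by $r/\delta$.

By centering and normalizing $y\1_{|y|\le T}$ for large $T$, we find a bounded $\phi:\R^k\to\R^k$ with $\int\phi\,d\nu_1=0$ and $\int y\phi(y)^\top\nu_1(dy)=\Id$. For small $r$, the function $1+u(x)\cdot\phi(y)$ is the bounded density of a coupling $\pi''$ with $b_{\pi''}=u$. Take $\pi^+:=(1-\delta)\pi'+\delta\pi''$.
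\end{proof}

In case (A), it follows that
\begin{align}\label{eq:barpi}
\bar\pi:=s^{-1}\pi^++(1-s^{-1})\,\mu\otimes\nu
\end{align}
is a martingale coupling with entropy at most $C_0d$. In case (B), the same formula gives a martingale coupling of $(\mu_1,\nu_1)$ with finite entropy. Let $\pi_1^*$ be the bridge of that pair. The block marginals of any $\pi\in\cM(\mu,\nu)$ are in $\cM(\mu_1,\nu_1)$, so superadditivity of relative entropy gives $\pi^*=(\pi_1^*)^{\otimes n}$ and $S(\mu,\nu)=nS(\mu_1,\nu_1)$.

The next lemma is a weighted version of \eqref{eq:potentials}. Its proof follows Csisz\'ar \cite{Csiszar}. In the unweighted case, concavity of $g$ is noted in \cite{BBBL}, and the resulting log-concavity of the kernels is exploited for Gaussian $\nu$ in \cite{HST}.

\begin{lemma}\label{le:potentials}
Let $\mu,\nu$ have finite first moments, with $\nu$ not carried by a hyperplane. Suppose that some $\bar\pi\in\cM(\mu,\nu)$ has finite entropy and dominates a positive multiple of $\mu\otimes\nu$. Let $\chi\in C^1(\R)$ be convex, with $\chi'$ taking values in a compact subset of $(0,\infty)$. Then
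\[
\pi\mapsto\int\chi(H(\pi_x|\nu))\,\mu(dx)
\]
has a minimizer $\pi\in\cM(\mu,\nu)$. Its density $\rho=d\pi/d(\mu\otimes\nu)$ is a.e.\ positive and has a version such that $\log\rho(x,\cdot)$ is concave for $\mu$-a.e.\ $x$.

If $\chi(t)=t$, then moreover $\log\rho\in L^1(\mu\otimes\nu)$, and \eqref{eq:potentials} holds with $f\in L^1(\mu)$, $g\in L^1(\nu)$ and $S(\mu,\nu)=\int f\,d\mu+\int g\,d\nu$.
\end{lemma}

\begin{proof}
A minimizer exists by (F4) and the compactness of $\cM(\mu,\nu)$. It has finite entropy, so $\log\rho\in L^1(\pi)$. Set $w(x):=\chi'(H(\pi_x|\nu))$.

\emph{Step 1: Positivity.} Let $\bar\rho$ be the density of $\bar\pi$ and consider $(1-t)\pi+t\bar\pi$. By convexity, the difference quotients of the integrands decrease as $t\downarrow0$, and they are integrable at $t=1$. Optimality and monotone convergence give
\begin{align}\label{eq:firstOrder}
\int w(x)\int(\bar\rho-\rho)\log\rho\;\nu(dy)\,\mu(dx)\ge0 .
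\end{align}
As $\bar\rho>0$, the inner integral equals $-\infty$ if $\rho(x,\cdot)$ vanishes on a set of positive $\nu$-measure. Hence $\rho>0$ a.e.

\emph{Step 2: Form of the density.} Let $\mathcal L\subseteq L^1(\pi)$ be the space of functions $a(x)+\theta(x)\cdot y+g(y)$ with bounded Borel $a,\theta,g$. If $u\in L^\infty(\pi)$ annihilates $\mathcal L$, then $(1+tu)\pi\in\cM(\mu,\nu)$ for small $|t|$. Differentiating at $t=0$ gives $\int u\,w\log\rho\,d\pi=0$. By the Hahn--Banach theorem, $w\log\rho$ is in the closure of $\mathcal L$. In view of Step~1, it is the $(\mu\otimes\nu)$-a.e.\ limit of a sequence $a_n(x)+\theta_n(x)\cdot y+g_n(y)$.

By Fubini's theorem, there are affinely independent $y_0,\dots,y_d$ such that this sequence has a finite limit at $(x,y_l)$ for $\mu$-a.e.\ $x$ and all $l$. Moving an affine function from $g_n$ to the other terms, we may assume $g_n(y_l)=0$ for all $l$. Then $a_n$ and $\theta_n$ converge $\mu$-a.e., and consequently $g_n$ converges $\nu$-a.e. The limits satisfy
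\[
w(x)\log\rho(x,y)=a(x)+\theta(x)\cdot y+g(y)\qquad(\mu\otimes\nu)\text{-a.e.}
\]

\emph{Step 3: Concavity.} The function
\[
F(y,r):=\int\exp\Big(\frac{a(x)+\theta(x)\cdot y+r}{w(x)}\Big)\mu(dx)
\]
is convex. Since $w$ is bounded and bounded away from zero, $F(y,\cdot)$ is either identically infinite or an increasing bijection from $\R$ onto $(0,\infty)$. The second marginal constraint reads $F(y,g(y))=1$ $\nu$-a.e. Thus $g$ agrees $\nu$-a.e.\ with the concave function $y\mapsto\sup\{r:F(y,r)\le1\}\in[-\infty,\infty)$.

\emph{Step 4: Integrability.} Let $\chi(t)=t$, so that $w=1$. The entropy inequality gives $\int(\log\rho)^+d\bar\pi\le H(\bar\pi|\mu\otimes\nu)+\log2$. Then \eqref{eq:firstOrder} shows $\log\rho\in L^1(\bar\pi)\subseteq L^1(\mu\otimes\nu)$. Fixing a typical $x$, we deduce $g\in L^1(\nu)$. Set $h:=-\theta$ and $f(x):=a(x)+\theta(x)\cdot x$. Then \eqref{eq:potentials} holds and $f(x)=H(\pi_x|\nu)-\int g\,d\pi_x$, which implies the remaining claims.
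\end{proof}

We can now extend partial martingale couplings. The gluing in Step~1 below is the shadow construction of \cite{EN}.

\begin{lemma}\label{le:extension}
Let Assumptions~\ref{as:margin} and~\ref{as:class}(A) hold and fix $p>0$. For each $d$, let $\sigma\in\cM_\le(\mu,\nu)$ satisfy $|\sigma|\ge p$. Let $\mu',\nu'$ be the marginals of $\sigma':=\sigma/|\sigma|$, and assume $\int H(\sigma_x|\nu)\,\mu'(dx)<\infty$. Then there are $\hat\pi\in\cM(\mu,\nu)$ such that $W_2(\hat\pi,\sigma')=o(\sqrt d)$ and, uniformly in $R\ge0$,
\[
\int\big(H(\hat\pi_x|\nu)-R\big)^+\mu(dx)\le\int\big(H(\sigma_x|\nu)-R\big)^+\mu'(dx)+o(d).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We have $\mu'\le\mu/p$ and $H(\nu'|\nu)\le\log(1/p)$. By \eqref{eq:conc} and (F1),
\[
\omega:=W_2(\mu,\mu')+W_2(\nu,\nu')=o(\sqrt d).
\]
Let $(X,X',Y',Y)$ be a Markov chain such that $(X',Y')\sim\sigma'$, while $(X,X')$ and $(Y',Y)$ are optimal couplings of $(\mu,\mu')$ and $(\nu',\nu)$. Set $\pi:=\Law(X,Y)$. Since $b_\pi(X)-X=\E[(Y-Y')+(X'-X)|X]$,
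\[
W_2(\pi,\sigma')\le\omega,\qquad\|b_\pi-\mathrm{id}\|_{L^2(\mu)}\le\omega.
\]
Data processing and convexity give $H(\pi_x|\nu)\le\E[H(\sigma_{X'}|\nu')\,|X=x]$. With $\beta:=d\nu'/d\nu$, we also have
\[
H(\sigma_x|\nu')\le H(\sigma_x|\nu)+\int(\log\beta)^-d\sigma_x,
\]
and the last term has $\mu'$-mean $\int\beta(\log\beta)^-d\nu\le1$. By Jensen's inequality,
\begin{align}\label{eq:shadow}
\int\big(H(\pi_x|\nu)-R\big)^+\mu(dx)\le\int\big(H(\sigma_x|\nu)-R\big)^+\mu'(dx)+1.
\end{align}
In particular, $\pi$ has finite entropy.

\emph{Step 2.} Let $\delta\to0$ so slowly that $e^{8\kappa/\delta^2}\omega^2=o(d)$. Apply Theorem~\ref{thm:repair} to $\pi$, so that $B=o(d)$, and define
\[
\hat\pi:=(1-\tau)\tilde\pi+\tau\pi^+,\qquad\tau:=\frac{\delta}{s-1+\delta}\to0 .
\]
As $(1-\tau)(1-\delta)+\tau s=1$, we have $\hat\pi\in\cM(\mu,\nu)$. By convexity,
\[
\int\big(H(\hat\pi_x|\nu)-H(\pi_x|\nu)\big)^+\mu(dx)\le B+\tau C_0d=o(d).
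\]
Together with \eqref{eq:shadow}, this proves the entropy bound. Any two elements of $\Pi(\mu,\nu)$ have squared distance at most $4\int|y|^2d\nu\le4\kappa d$. Hence convexity of $W_2^2$ gives $W_2^2(\hat\pi,\pi)\le8\kappa B+4\kappa d(\delta+\tau)=o(d)$.
\end{proof}

The following is the deterministic content of Theorem~\ref{thm:threshold}(ii) and Theorem~\ref{thm:selection}.

\begin{lemma}\label{le:rigidity}
Let Assumptions~\ref{as:margin} and~\ref{as:class} hold and fix $p>0$. For each $d$, let $\sigma\in\cM_\le(\mu,\nu)$ satisfy $|\sigma|\ge p$ and $\sigma\le N\mu\otimes\nu$. Then $\log N\ge S(\mu,\nu)-o(d)$. If also $\log N\le S(\mu,\nu)+o(d)$, then $W_2(\sigma/|\sigma|,\pi^*)=o(\sqrt d)$.
\end{lemma}

\begin{proof}
Let $\sigma',\mu',\nu'$ be as in Lemma~\ref{le:extension}. By the chain rule,
\begin{align}\label{eq:logN}
\int H(\sigma_x|\nu)\,\mu'(dx)\le H(\sigma'|\mu\otimes\nu)\le\log(N/p).
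\end{align}

\emph{Case (A).} Lemma~\ref{le:extension} with $R=0$ yields $\hat\pi\in\cM(\mu,\nu)$ with entropy at most $\log N+o(d)$ and $W_2(\hat\pi,\sigma')=o(\sqrt d)$. This proves the first claim. If $\log N\le S(\mu,\nu)+o(d)$, then $H(\hat\pi|\pi^*)=o(d)$ by (F3). Lemma~\ref{le:potentials} applies thanks to \eqref{eq:barpi}, and shows that the kernels $\pi_x^*$ satisfy the hypothesis of (F1). Therefore
\[
W_2^2(\hat\pi,\pi^*)\le\int W_2^2(\hat\pi_x,\pi_x^*)\,\mu(dx)\le2\kappa H(\hat\pi|\pi^*)=o(d).
\]

\emph{Case (B).} Let $f,g,h$ be the potentials of $\pi_1^*$ from Lemma~\ref{le:potentials}, and let $\rho$ be the density of $\pi^*$. Denote the blocks of $x$ and $y$ by $x_l$ and $y_l$. Since $\sigma'$ has a bounded density, the terms $h(x_l)\cdot(y_l-x_l)$ are $\sigma'$-integrable. Their integrals vanish by the martingale property. Thus
\[
\int\log\rho\,d\sigma'=\int\sum_{l=1}^nf(x_l)\,d\mu'+\int\sum_{l=1}^ng(y_l)\,d\nu'=S(\mu,\nu)+o(n),
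\]
where we used $\mu'\le\mu/p$, $\nu'\le\nu/p$ and the law of large numbers in $L^1$. By \eqref{eq:logN},
\[
0\le H(\sigma'|\pi^*)\le\log N-S(\mu,\nu)+o(n),
\]
which proves the first claim.

Suppose that the right-hand side is $o(n)$. As $\pi^*$ is a product measure, Marton's inequality \cite{Marton} provides $\xi\sim\sigma'$ and $\xi^*\sim\pi^*$ such that the expected number of blocks with $\xi_l\ne\xi_l^*$ is at most $\sqrt{nH(\sigma'|\pi^*)/2}=o(n)$. The two components of each block have laws bounded by $\mu_1/p$ and $\nu_1/p$. Hence the variables $|\xi_l|^2$ and $|\xi_l^*|^2$ are uniformly integrable, and $\E|\xi-\xi^*|^2=o(n)$.
\end{proof}

For the positive direction we need a soft covering lemma that preserves barycenters exactly. It holds for all $d$ and $N$.

\begin{lemma}\label{le:covering}
Let $\pi\in\cM(\mu,\nu)$ have a density $\rho$ with respect to $\mu\otimes\nu$, and let $A\ge1$. Suppose that for $\mu$-a.e.\ $x$, the covariance $\Sigma_x$ of $\pi_x$ is finite and invertible, and
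\begin{align}\label{eq:L2L1}
\|\theta\cdot(y-x)\|_{L^2(\pi_x)}\le A\,\|\theta\cdot(y-x)\|_{L^1(\pi_x)}\qquad\text{for all }\theta\in\R^d.
\end{align}
Then for all $L\ge1$,
\[
1-\E\, m(\mu_N,\nu_N)\le10A\sqrt{\pi(\rho>L)}+54A\sqrt{Ld/N}.
\]
\end{lemma}

\begin{proof}
We may assume $L\le N$. Set $w:=\rho\1_{\rho\le L}$ and
\[
c_j:=\frac1N\sum_{i}w(X_i,Y_j),\qquad q_i:=\frac1N\sum_jw(X_i,Y_j)\,\delta_{Y_j},\qquad\tilde q_i:=\frac1N\sum_j\frac{w(X_i,Y_j)}{c_j\vee1}\,\delta_{Y_j}.
\]
Then $\frac1N\sum_i\tilde q_i\le\nu_N$. Fix $i$ and write
\[
x:=X_i,\qquad z:=\Sigma_x^{-1/2}(y-x),\qquad\psi_\theta(y):=(1+\theta\cdot z)^+,\qquad r:=4A.
\]
We measure the distance between $\tilde q_i$ and $\pi_x$ by
\[
\Delta_i:=\sup_{|\theta|\le r}\Big|\int\psi_\theta\,d\pi_x-\int\psi_\theta\,d\tilde q_i\Big|.
\]

\emph{Step 1.} We show that $m(\mu_N,\nu_N)\ge1-\frac2N\sum_i\Delta_i$. By linear programming duality,
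\begin{align}\label{eq:LP}
\max\Big\{\int t\,d\tilde q_i:\ 0\le t\le1,\ \int t\,z\,d\tilde q_i=0\Big\}=\inf_{\theta\in\R^d}\int\psi_\theta\,d\tilde q_i.
\end{align}
Jensen's inequality gives $\int\psi_\theta\,d\pi_x\ge1$, so $\int\psi_\theta\,d\tilde q_i\ge1-\Delta_i$ for $|\theta|\le r$. For $|\theta|>r$, let $\theta_0:=r\theta/|\theta|$. By \eqref{eq:L2L1},
\[
\int\psi_{\theta_0}\,d\pi_x\ge\frac12\int|\theta_0\cdot z|\,d\pi_x\ge\frac r{2A}=2.
\]
Since $\psi_\theta\ge(\theta_0\cdot z)^+\ge\psi_{\theta_0}-\psi_0$, we obtain $\int\psi_\theta\,d\tilde q_i\ge1-2\Delta_i$. By \eqref{eq:LP}, after scaling down if necessary, there is a measure $\hat q_i\le\tilde q_i$ with mass in $[1-2\Delta_i,1]$ and $\int(y-X_i)\,\hat q_i(dy)=0$. Then $\frac1N\sum_i\delta_{X_i}\otimes\hat q_i$ belongs to $\cM_\le(\mu_N,\nu_N)$, which proves the claim.

\emph{Step 2.} We estimate $\E\Delta_i$ by passing from $\pi_x$ to $w(x,\cdot)\nu$, then to $q_i$, and then to $\tilde q_i$.

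By the Cauchy--Schwarz inequality, the first passage contributes at most $(1+r)\sqrt{\pi(\rho>L)}$.

For the second, condition on $X_i=x$ and write $w\psi_\theta=w+[(w+\theta\cdot wz)^+-w]$. The bracket is a $1$-Lipschitz function of $\theta\cdot wz$ that vanishes at zero. Moreover, $\int w^2d\nu\le L$ and $\int w^2|z|^2d\nu\le Ld$. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} each cost a factor two, so the contribution is at most $\sqrt{L/N}+4r\sqrt{Ld/N}$.

For the third, note that
\[
\sup_{|\theta|\le r}\Big|\int\psi_\theta\,d(q_i-\tilde q_i)\Big|\le\frac1N\sum_jw(X_i,Y_j)\,(c_j-1)^+\big(1+r|z(Y_j)|\big).
\]
Given $(X_i,Y_j)$, the variable $c_j-w(X_i,Y_j)/N$ has mean at most one and variance at most $L/N$. Thus the conditional mean of $(c_j-1)^+$ is at most $L/N+\sqrt{L/N}\le2\sqrt{L/N}$, and the contribution is at most $2\sqrt{L/N}\,(1+r\sqrt d)$.

Adding up, $\E\Delta_i\le5A\sqrt{\pi(\rho>L)}+27A\sqrt{Ld/N}$.
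\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Write $S=S(\mu,\nu)$. After renaming $\epsilon$, we may assume $\log N\ge S+3\epsilon d$. We apply Lemma~\ref{le:covering} with $L=e^{S+2\epsilon d}$. It suffices to find martingale couplings $\pi$ that satisfy its hypotheses with $A$ independent of $d$, and such that
\begin{align}\label{eq:tail}
\pi(\log\rho>S+2\epsilon d)\to0.
\end{align}

\emph{Case (A).} Let $R:=S+\epsilon d$ and let $\sigma$ be the restriction of $\pi^*$ to $\{x:H(\pi_x^*|\nu)\le R\}\times\R^d$. Then $\sigma\in\cM_\le(\mu,\nu)$. By Markov's inequality and $S\le C_0d$, we have $|\sigma|\ge\epsilon/(C_0+\epsilon)$. Lemma~\ref{le:extension} yields $\hat\pi\in\cM(\mu,\nu)$ with $\int(H(\hat\pi_x|\nu)-R)^+\mu(dx)=o(d)$.

Let $\pi$ be the minimizer from Lemma~\ref{le:potentials} for $\chi(t):=t/d+\log(1+e^{t-R})$. For $t\ge0$,
\[
(t-R)^+\le\chi(t)\le2(t-R)^++R/d+\log2 .
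\]
Comparing $\pi$ with $\hat\pi$, we obtain
\begin{align}\label{eq:flat}
\int\big(H(\pi_x|\nu)-R\big)^+\mu(dx)=o(d).
\end{align}
Each $\pi_x$ has a log-concave Lebesgue density $q_x$, so \eqref{eq:L2L1} holds by (F2). As $\log\rho(x,\cdot)=\log q_x+V$, (F2) also gives
\[
\int\Var_{\pi_x}\big(\log\rho(x,\cdot)\big)\,\mu(dx)\le2d+2\int\Var_{\pi_x}(V)\,\mu(dx)\le2d+2\Var_\nu(V)\le4d.
\]
The mean of $\log\rho(x,\cdot)$ under $\pi_x$ is $H(\pi_x|\nu)$. By Chebyshev's inequality,
\[
\pi(\log\rho>R+\epsilon d)\le\mu\big(H(\pi_x|\nu)>R+\epsilon d/2\big)+\frac{16}{\epsilon^2d},
\]
and \eqref{eq:tail} follows from \eqref{eq:flat}.

\emph{Case (B).} Take $\pi=\pi^*=(\pi_1^*)^{\otimes n}$. Then \eqref{eq:tail} is the law of large numbers. If $\nu_1$ is log-concave, so are the kernels of $\pi$ by Lemma~\ref{le:potentials}, and (F2) gives \eqref{eq:L2L1}.

Suppose that $\nu_1$ has compact support, with convex hull $Q$. The kernels of $\pi_1^*$ are exponential tilts of the finite measure $e^g\nu_1\sim\nu_1$. The map from the tilting parameter to the mean is a homeomorphism of $\R^k$ onto the interior of $Q$. By Assumption~\ref{as:margin}, $\mu_1$ is carried by $\lambda Q$, a compact subset of that interior. Hence $h$ is bounded and the covariances of the kernels are uniformly positive definite. It follows that there is $A_0\ge3$ such that every centered linear functional $\zeta$ under one of these kernels satisfies $\E\zeta^4\le A_0(\E\zeta^2)^2$. This inequality passes to sums of independent centered variables. By H\"older's inequality, it implies \eqref{eq:L2L1} with $A=\sqrt{A_0}$.
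\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii) and Theorem~\ref{thm:selection}]
The elements of $\cM_\le(\mu_N,\nu_N)$ are the measures $\sum_{i,j}\sigma_{ij}\delta_{(X_i,Y_j)}$, where $(\sigma_{ij})$ is a nonnegative matrix with row and column sums at most $1/N$ and $\sum_j\sigma_{ij}(Y_j-X_i)=0$ for all $i$. These conditions are jointly closed in the matrix and the data, so the selections below can be made measurably. If $\sigma$ is a random element of $\cM_\le(\mu_N,\nu_N)$, then its mean measure $\bar\sigma:=\E\sigma$ belongs to $\cM_\le(\mu,\nu)$. Moreover,
\[
\bar\sigma\le\frac1N\sum_{i,j}\Law(X_i,Y_j)=N\mu\otimes\nu .
\]

Suppose that $\E\, m(\mu_N,\nu_N)\ge p>0$ along a subsequence, and choose $\sigma$ of maximal mass. Lemma~\ref{le:rigidity} applied to $\bar\sigma$ gives $\log N\ge S(\mu,\nu)-o(d)$ along that subsequence. This proves Theorem~\ref{thm:threshold}(ii).

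Suppose that Theorem~\ref{thm:selection} fails. Subtracting a constant, we may assume $\int c\,d\pi^*=0$. After passing to a subsequence and possibly replacing $c$ by $-c$, there is $\eta>0$ such that, with probability at least $\eta$, some $\sigma\in\cM_\le(\mu_N,\nu_N)$ satisfies $|\sigma|\ge p$ and $\int c\,d\sigma\ge\eta\sqrt d\,|\sigma|$. Select such a $\sigma$ on that event and set $\sigma=0$ otherwise. Then $|\bar\sigma|\ge\eta p$ and
\[
W_2(\bar\sigma/|\bar\sigma|,\pi^*)\ge\frac1{|\bar\sigma|}\int c\,d\bar\sigma\ge\eta\sqrt d,
\]
which contradicts Lemma~\ref{le:rigidity}.
\end{proof}

\section{Closing Remarks}\label{se:closing}

The first example makes the threshold explicit and compares it with the one for convex hulls.

\begin{example}\label{ex:gauss}
Let $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_1)$, where $\Sigma_1$ is invertible and $\Sigma_0\le\lambda^2\Sigma_1$. After a linear change of coordinates, Assumptions~\ref{as:margin} and~\ref{as:class}(A) hold with $\kappa=1$. Under any martingale coupling, $Y-X$ has covariance $\Sigma_1-\Sigma_0$. The conditional differential entropy of $Y$ is therefore maximal for an independent Gaussian increment, and the threshold is
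\[
e^{S(\mu,\nu)}=\det(\Id-\Sigma_1^{-1}\Sigma_0)^{-1/2}.
\]
For $\Sigma_0=a\Id$ and $\Sigma_1=\Id$, this equals $(1-a)^{-d/2}$. On the other hand, by a standard net argument, the convex hull of $e^{Rd}$ samples from $\gamma$ contains a centered ball of radius $\sqrt{(2R-o(1))d}$ with high probability. Hence, in the range
\[
\frac a2<R<-\frac12\log(1-a),
\]
almost all $X_i$ are convex combinations of the $Y_j$, and yet no positive fraction of the samples can be coupled by a martingale.
\end{example}

The next two examples concern the formulation of Theorem~\ref{thm:threshold}.

\begin{example}
Some mass has to be discarded, even if the samples are recentered. Let $\mu=\mathcal N(0,a\Id)$ with $0<a\le1/2$, let $\nu=\gamma$, and let $N=\lceil e^{Rd}\rceil$ with $2R=-\log(1-a)+\epsilon$. By Cram\'er's theorem, $\max_i|X_i|^2=(at+o(1))d$ with high probability, where $t>1$ solves $t-1-\log t=2R$. As $t-1-\log t\le(t-1)^2/2$, we have $t\ge1+\sqrt{2a}$. For small $\epsilon$, it follows that
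\[
at\ge a+\sqrt2\,a^{3/2}>a+a^2+\epsilon\ge2R.
\]
In the direction of the longest $X_i$, all $Y_j$ have coordinate at most $\sqrt{(2R+o(1))d}$ with high probability. That point therefore lies at distance of order $\sqrt d$ from the convex hull of the $Y_j$, whereas the sample means are exponentially small.
\end{example}

\begin{example}
Condition \eqref{eq:conc} cannot be dropped. Let $\mu=\frac12\delta_0+\frac12\mathcal N(0,a\Id)$ with $0<a<1$, let $\nu=\gamma$, and write $S_a:=-\frac d2\log(1-a)$. Assumption~\ref{as:margin} holds with $\lambda=\sqrt a$. Coupling the two components separately with $\gamma$ shows $S(\mu,\nu)\le S_a/2$. Take $N=\lceil e^{3S_a/4}\rceil$, and restrict the mean measure $\bar\sigma$ from the last proof to $\{x\ne0\}$. By Lemma~\ref{le:rigidity} for the pair $(\mathcal N(0,a\Id),\gamma)$, the mass of this restriction tends to zero. Thus $\limsup\E\, m(\mu_N,\nu_N)\le1/2$.
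\end{example}

We have not determined the width of the transition beyond $o(d)$. We also do not know whether Theorem~\ref{thm:threshold} holds for all log-concave pairs satisfying Assumption~\ref{as:margin}. Lemmas~\ref{le:potentials} and~\ref{le:covering} do not need strong log-concavity, so the missing ingredient is an analogue of Theorem~\ref{thm:repair} for general log-concave $\nu$.

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta and B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56, 2020.

\bibitem{BBBL} J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte and A.~Ley. Bridging classical and martingale Schr\"odinger bridges. arXiv:2604.01299.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.

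\bibitem{Borell} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12, 1974.

\bibitem{BC} S.~Brazitikos and G.~Chasapis. Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. arXiv:2405.07253.

\bibitem{BGP} S.~Brazitikos, A.~Giannopoulos and M.~Pafis. Threshold for the expected measure of random polytopes. \emph{Math. Ann.}, 388, 2024.

\bibitem{BJ} M.~Br\"uckerhoff and N.~Juillet. Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.}, 27, 2022.

\bibitem{CMS} G.~Carlier, H.~Malamut and M.~Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211.

\bibitem{CCRW} F.~Chen, G.~Conforti, Z.~Ren and X.~Wang. Convergence of Sinkhorn's algorithm for entropic martingale optimal transport problem. Preprint, 2024.

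\bibitem{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.

\bibitem{DNOS} A.~De, S.~Nadimpalli, R.~O'Donnell and R.~A. Servedio. Sparsifying suprema of Gaussian processes. Preprint, 2024.

\bibitem{Duncan} T.~E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19, 1970.

\bibitem{DFM} M.~E. Dyer, Z.~F\"uredi and C.~McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3, 1992.

\bibitem{EN} S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 54, 2022.

\bibitem{FMW} M.~Fradelizi, M.~Madiman and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

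\bibitem{GO} G.~Guo and J.~Ob{\l}\'oj. Computational methods for martingale optimal transport problems. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{Harge} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields}, 130, 2004.

\bibitem{HL} P.~Henry-Labord\`ere. From (martingale) Schr\"odinger bridges to a new class of stochastic volatility models. Preprint, 2019.

\bibitem{HST} D.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. Preprint, 2026.

\bibitem{IMMSE} Integrated minimum mean-square error and entropic optimal transport. arXiv:2612.49174.

\bibitem{KRW} A.~Kazeykina, Z.~Ren and H.~Wang. Exponential convergence of Sinkhorn algorithm for entropy martingale optimal transport. arXiv:2609.18850.

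\bibitem{KKRW} J.~Kim, Y.-H. Kim, Y.~Ruan and A.~Warren. Statistical inference of convex order by Wasserstein projection. arXiv:2406.02840.

\bibitem{Klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Leonard} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34, 2014.

\bibitem{Liu} Y.~Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.}, 25, 2020.

\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.

\bibitem{MW} F.~Mattesini and J.~Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.

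\bibitem{NW} M.~Nutz and J.~Wiesel. On the martingale Schr\"odinger bridge between two distributions. arXiv:2401.05209.

\bibitem{Ruan} Y.~Ruan. Central limit theorem for Wasserstein projection -- the case of convex order. arXiv:2608.29565.

\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21, 1975.

\end{thebibliography}

\end{document}
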